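# Convergence of Gradient Descent for Logistic Regression Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent is often run with step sizes beyond the range of the classical theory. For logistic regression on non-separable data, it may then fail to converge although the minimizer is locally stable, and it has remained open which runs converge. We prove that no algorithm can answer this question. There is a single rational data set on which full-batch gradient descent simulates a universal computer, for every step size in an interval. The minimizer is unique, and the step sizes can be an arbitrarily small fraction of the local stability threshold. Moreover, the probability of convergence under Gaussian initialization is a non-computable real number.

## I. Introduction

Few optimization problems can be solved in closed form. One therefore iterates a simple update rule, and the first task of the theory is to describe when the iteration converges. For linear iterations, eigenvalues give a complete answer. For arbitrary programs, Turing showed in 1936 that there is no general method for predicting long-term behaviour [1]. The training algorithms of machine learning lie between these extremes, and it is natural to ask which of the two they resemble.

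### A. Gradient Descent with Large Step Sizes

Consider a convex loss that has a minimizer and a $\Lambda$-Lipschitz gradient. Gradient descent converges from every starting point if its step size satisfies $\eta<2/\Lambda$. Training in practice often leaves this regime [3], and logistic regression has become a standard model for studying the consequences. On linearly separable data, the loss tends to zero for every constant step size [4], [5].

The non-separable case is less well understood. Let $\lambda_*$ be the largest eigenvalue of the Hessian at the minimizer, so that $\eta<2/\lambda_*$ gives local convergence. Meng, Orvieto, Cao, and De Sa [6] showed that $\eta<1/\lambda_*$ gives global convergence in dimension one, whereas stable cycles occur below this value in higher dimensions. Normalizing the data does not remove the cycles [7]. These works leave open how convergent runs can be recognized and how likely they are.

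### B. Contributions

We study the following question:

> *Can one decide from the data, the step size, and the initial weights whether gradient descent for logistic regression converges?*

The answer is negative (Theorem IV.1), even if the data and the step size are fixed. The result has three further features.

- All inputs are rational and known exactly. The loss is analytic and strictly convex, and $\eta\lambda_*$ is as small as desired.
- The simulation works for an open interval of step sizes and for boxes of initial weights with non-empty interior.
- The probability of convergence from a standard Gaussian initialization is not computable (Corollary IV.3).

### C. Related Work

The closest hardness result is due to Chatziafratis, Roughgarden, and Wang [8]. They proved PSPACE-hardness of predicting online gradient descent for the hinge loss, with examples presented one at a time in a prescribed cyclic order. Welper [9] and Abbe and Sandon [10] emulate computations by training specially designed networks, whose size grows with the memory required. We obtain undecidability in a fixed dimension, for a single neuron and full-batch updates.

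The barriers in [11], [12] concern the computation of minimizers from inputs that are available only through approximations. In our setting the minimizer is easy to approach, because a smaller step size always works. What is undecidable is the fate of a given run.

Undecidability is known for other analytic dynamics. Examples are basins of hyperbolic sinks [13], stability of polynomial vector fields [16], and learning in games [14], [15]. In particular, Hirota [15] combines a geometrically slowing clock with a counter machine to obtain non-computable basin probabilities in games. We use his localization argument for Corollary IV.3. These constructions prescribe the relevant coefficients of the dynamics exactly. Here the update must be a gradient step of a convex function, and its coefficients are values of the logistic function, which rational data control only approximately.

We also use three classical ideas: piecewise linear simulation of machines [19], the correspondence between positive polynomials and max-plus expressions [18], and heteroclinic cycles of May–Leonard type [17].

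### D. Impact

- First, no checkable condition can be both necessary and sufficient for convergence. The same holds for every class of models that contains logistic regression.
- Second, the curvature at the solution does not settle the matter, however small it is.
- Finally, this is a worst-case result in exact arithmetic. The dimension is very large, and the initialization is part of the input. We make no claim about typical data or about initialization at exactly zero.

### E. Outline

Section II recalls the required notions of computability, and Section III introduces the problem. Section IV states and proves the main result. Section V discusses its consequences.

## II. Preliminaries from the Theory of Computation

**Definition II.1.** A subset of $\mathbb N$ or $\mathbb Q^d$ is *recursive* if an algorithm decides membership in it. It is *recursively enumerable* if an algorithm halts precisely on its members. A real number is *computable* if an algorithm approximates it to any requested accuracy.

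A set is recursive if both it and its complement are recursively enumerable.

**Definition II.2.** A *two-counter machine* has states $1,\dots,p$, where $p\ge2$, and two counters with values in $\mathbb N$. Let $\pi\in\{0,1\}^2$ record which counters are positive. From state $i$ the machine moves to a state $s(i,\pi)$ and adds $d(i,\pi)\in\{-1,0,1\}^2$ to the counters, never decreasing an empty one. State $p$ is absorbing. The machine *halts on $n$* if it reaches $p$ from state $1$ with counters $(n,0)$.

**Theorem II.3** (Minsky [2, Ch. 14]). *There is a two-counter machine for which the set $\mathcal H$ of inputs on which it halts is recursively enumerable but not recursive.*

We fix such a machine. Our construction applies to any two-counter machine, including a universal one.

## III. Logistic Regression

### A. Training by Gradient Descent

Let $\ell(s)=\log(1+e^s)$. A *rational data set* is a finite list of examples $(a_i,y_i)\in\mathbb Q^d\times\{\pm1\}$, with repetitions allowed. Its loss and the gradient descent iteration are

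$$L(\theta)=\frac1M\sum_{i=1}^M\ell(-y_i\langle a_i,\theta\rangle),\qquad \theta^{t+1}=\theta^t-\eta\nabla L(\theta^t).\tag{1}$$

Since $L$ is convex, the limit of any convergent run is a minimizer.

### B. Our Problem Setting

We fix the data and $\eta$, and ask for which $\theta^0$ the sequence (1) converges. It is convenient to absorb the step size into the loss. A *logistic sum* is a function

$$f(\theta)=\sum_i p_i\,\ell(\langle a_i,\theta\rangle),\qquad p_i\in\mathbb Q_{>0},\quad a_i\in\mathbb Q^d,$$

with finitely many terms. Repeating the example $(-a_i,1)$ in proportion to $p_i$ gives a rational data set with $f=\eta_0L$, where $\eta_0=\sum_ip_i$. It therefore suffices to construct a logistic sum and to study $\theta\mapsto\theta-\nabla f(\theta)$. Unmarked norms are Euclidean or spectral norms.

## IV. Main Result

**Theorem IV.1.** *Let $\alpha\in(0,10^{-3}]$ be rational. There exist a rational data set, a non-empty open interval $I\subset(0,\infty)$, a rational $\Delta>0$, and a computable sequence of closed rational boxes $\mathcal B_n\subset\mathbb R^d$ with non-empty interior, with the following properties. The loss has a unique minimizer $\theta^*$, and for every $\eta\in I$:*

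1. *$0\prec\eta\nabla^2L(\theta^*)\preceq2\alpha\,\mathrm{Id}$.*
2. *If $n\in\mathcal H$ and $\theta^0\in\mathcal B_n$, then $\theta^t\to\theta^*$.*
3. *If $n\notin\mathcal H$ and $\theta^0\in\mathcal B_n$, then $(\theta^t)$ is bounded and $L(\theta^t)\ge L(\theta^*)+\Delta$ for all $t$.*

In the corollaries we fix this data set and any rational $\eta\in I$.

**Corollary IV.2.** *The set of $\theta^0\in\mathbb Q^d$ from which gradient descent converges is recursively enumerable but not recursive. No algorithm approximates $\liminf_tL(\theta^t)$ to within $\Delta/3$ for all $\theta^0\in\mathbb Q^d$.*

**Corollary IV.3.** *For $\theta^0\sim\mathcal N(0,\mathrm{Id})$, the probability that gradient descent converges is not computable.*

### A. Proof of Undecidability

#### 1) Architecture of the Proof

- First, we simulate the machine by a cycle of quadratic maps acting on positive vectors. Only the ratios of coordinates matter (Lemma IV.4).
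- These vectors are stored in blocks of exponentially small weights, called *registers*. We know their decay rates only approximately. However, rational moment identities make the rate exactly the same within each register, so the ratios survive.
- A *controller* erases one register at a time, for longer and longer periods. An erased register is refilled with the quadratic image of its predecessor.
- The controller is active only while one weight $h$ oscillates. If the machine halts, this oscillation is stopped and the iterates enter a region where the update is a contraction.

#### 2) Computation by Quadratic Maps

For positive vectors, write $X\approx Y$ if there is $\lambda>0$ with $\frac12\le X_a/(\lambda Y_a)\le2$ for all coordinates $a$.

**Lemma IV.4.** *There exist*

- *an integer $R\ge3$ and homogeneous quadratic maps $Q_r:\mathbb R^{d_r}\to\mathbb R^{d_{r+1}}$, indexed modulo $R$, with non-negative integer coefficients and no zero component,*
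- *two coordinates $\mathrm{out}$ and $\mathrm{ref}$ of $\mathbb R^{d_1}$, and*
- *a computable sequence of positive vectors $\bar X_n\in\mathbb Q^{d_1}$,*

*such that the following holds. If $X^0\approx\bar X_n$ and $X^i\approx Q_i(X^{i-1})$ for all $i\ge1$, then $X^{lR}_{\rm out}/X^{lR}_{\rm ref}$ is at least $8$ if the machine halts on $n$ within $l$ steps, and at most $1/8$ otherwise.*

*Proof.* For $\xi=(U,Y_1,\dots,Y_p,N_1,N_2,E)$ put $[s]=\max(0,\min(U,3s-U))$. If $U>0$, this equals $0$ for $s\le U/3$ and $U$ for $s\ge2U/3$. Set

$$Z_j^1=[N_j],\qquad Z_j^0=U-[N_j],\qquad V_{i\pi}=\min([Y_i],Z_1^{\pi_1},Z_2^{\pi_2}).$$

Define the positively homogeneous map $\Theta$ by

$$U'=U,\quad Y_j'=\sum_{s(i,\pi)=j}V_{i\pi},\quad N_j'=N_j+\sum_{i,\pi}d_j(i,\pi)V_{i\pi},\quad E'=2Y_p'-U.$$

The components of $2\Theta$ are expressions in $0,+,-,\max$. Replace these symbols by $1,\times,\div,+$, respectively. This gives a map $\mathcal R$ whose components are quotients of non-zero polynomials with non-negative integer coefficients. Since $|\log_2(2^a+2^b)-\max(a,b)|\le1$, induction on the expressions shows that $\log_2\mathcal R(2^\xi)-2\Theta(\xi)$ is bounded.

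Substitute $2^{\xi_a}=X_a/X_{\rm ref}$ with a new coordinate $X_{\rm ref}$, clear denominators, and multiply by a power of $X_{\rm ref}$. We obtain a homogeneous polynomial map $P$ of some degree $2^R$, $R\ge3$, with non-negative integer coefficients and $P_a/P_{\rm ref}=\mathcal R_a$.

Let $Q_r(X)=X\otimes X$ for $1\le r<R$. The composition of these maps lists all monomials of degree $2^{R-1}$. Hence $P=Q_R\circ\dots\circ Q_1$ for a map $Q_R$ of the required form. Let $\mathrm{out}$ be the coordinate belonging to $E$.

Put $\xi^l_a=\log_2(X_a^{lR}/X_{\rm ref}^{lR})$. Each $Q_r$ at most squares a multiplicative error. Thus there is an integer $C\ge2$, independent of $n$, with

$$\|\xi^{l+1}-2\Theta(\xi^l)\|_\infty\le C.$$

Let $\epsilon=1/(100(n+2))$ and $W=C/\epsilon$. Define $\bar X_n$ to have reference coordinate $1$ and logarithmic coordinates $W\cdot(1,\mathbf e_1,n,0,-1)$. The normalized vectors $\xi^l/(2^lW)$ then follow $\Theta$, with an error of at most $2^{-l}\epsilon$ at stage $l\ge0$. Their first coordinates $U_l$ lie within $2\epsilon$ of $1$ and have a limit with $|U_l-U_\infty|\le2^{-l}\epsilon$.

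We claim that the normalized $Y$ is within $3\epsilon$ of the indicator of the true state, and that the normalized $N_j$ is within $(2n+4)\epsilon=1/50$ of $U_\infty$ times the true counter. As long as this holds, $V_{i\pi}$ equals $U_l$ for the true pair $(i,\pi)$ and $0$ for all others. The next state is therefore correct, and the counter error grows by at most $2^{-l}\epsilon+2^{-l-1}\epsilon$. These increments sum to $3\epsilon$, and the initial counter error is at most $(2n+1)\epsilon$. This proves the claim.

Consequently the normalized $E$ is within $3\epsilon$ of $1$ after halting and of $-1$ before. Since $W\ge400$, the lemma follows. ∎

#### 3) Ridge Functions and Moments

A *convex ridge* is a function $\psi(\langle a,z\rangle)$ with $\psi$ smooth and convex.

**Lemma IV.5.**

*(a) On a compact interval, every smooth convex $\psi$ is, up to additive constants, a $C^2$-limit of finite sums $\sum_ip_i\ell(a_is+b_i\log2)$ with $p_i\in\mathbb Q_{>0}$ and $a_i,b_i\in\mathbb Q$.*

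*(b) Let $P$ be a polynomial and $\mathcal W$ a compact set. For small $\varepsilon>0$, the function $\frac12\|z\|^2-\varepsilon P(z)$ agrees on $\mathcal W$ with a finite sum of convex ridges whose profiles have compactly supported second derivatives.*

*(c) For every rational cubic form $\Phi$ there is a finitely supported measure $\nu$, with rational atoms and positive rational masses, such that $\int b\,d\nu=0$, $\int bb^{\mathsf T}d\nu=\mathrm{Id}$, and $\int\langle b,x\rangle^3d\nu$ is a positive multiple of $\Phi(x)$.*

*Proof.* (a) The function $\ell''$ is a probability density. Cut off $\psi''$ outside a neighbourhood of the interval, convolve it with $K\ell''(K\,\cdot)$ for large $K$, and take Riemann sums. Integrating twice approximates $\psi$ up to an affine function. Up to constants, $2K\ell(\pm s/K)\to\pm s$ in $C^2$, which supplies the linear part. The parameters can be moved into the stated dense sets by continuity.

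(b) Powers of linear forms span the polynomials [20]. So $P=\sum_{i=1}^NP_i(\langle a_i,z\rangle)$ with unit vectors $a_i$ and univariate polynomials $P_i$. The function $s^2/(2N)-\varepsilon P_i(s)$ is convex on any given bounded interval if $\varepsilon$ is small. The remainder $\sum_i(\|z\|^2-\langle a_i,z\rangle^2)/(2N)$ is a sum of squares of linear forms. Finally, cut off all second derivatives outside the relevant ranges.

(c) Cubes of rational linear forms span the rational cubic forms. Absorbing signs, write $\Phi=\sum_ip_i\langle a_i,x\rangle^3$ with $p_i>0$. Place mass $p_i$ at $2a_i$ and mass $2p_i$ at $-a_i$. This gives mean zero, third moment $6\Phi$, and some second moment matrix $\Sigma$.

For a large integer $C$, the matrix $C\,\mathrm{Id}-\Sigma$ is diagonally dominant. It is therefore a non-negative rational combination of matrices $bb^{\mathsf T}$ with $b=\mathbf e_i$ or $b=\mathbf e_i\pm\mathbf e_j$. Add the corresponding masses, split equally between $b$ and $-b$, and divide the measure by $C$. ∎

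#### 4) Construction of the Controller

**The map to be executed.** Put $J=2R+2$ and $\delta=10^{-4}$. We use variables $w=(w_0,\dots,w_J)$ and auxiliary variables $v=(v_0,\dots,v_J)$. The variable $w_0$ is the *readout*. The variables $w_1,\dots,w_J$ are the *switches*, and they are indexed cyclically among themselves. Write $z=(w,v)$, $z_i=(w_i,v_i)$, and $\mathcal W=[-2,2]^{2J+2}$. Let $\Gamma$ be the group generated by the sign changes $z_i\mapsto-z_i$.

Fix two smooth functions:

- $S:\mathbb R\to[0,1]$ is even, with $S(s)=0$ for $|s|\le0.6$ and $S(s)=1$ for $|s|\ge0.9$.
- $G$ is odd and non-decreasing, with $G(s)=1.004s$ for $|s|\le1.8$ and $|G(s)|\le\min(1.9,1.004|s|)$ everywhere.

Define $F_i(w)=\iota_i(w)G(w_i)$, where

$$\iota_0=\tfrac14+\tfrac34S(w_2),\qquad \iota_j=\tfrac14+\tfrac34\prod_{\text{switches }l\notin\{j-1,j\}}(1-S(w_l))\quad(1\le j\le J).$$

On $\mathcal W$, the continuous extension of $\mu_i(w)=F_i(w)/w_i$ takes values in $[0.22,1.004]$.

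The map $F$ is not a gradient, so we execute it in three gradient steps. Choose a polynomial map $\tilde F$ that is $\delta/2$-close to $F$ in $C^1$ on $[-2,2]^{J+1}$. By averaging over sign changes, we may assume that $\tilde F_i$ is odd in $w_i$ and even in the other variables. Consider the following $\Gamma$-invariant functions and their steps $T_j=\mathrm{id}-\nabla g_j$:

$$\begin{aligned}
g_1&=\tfrac12\|z\|^2-\varepsilon\langle v,\tilde F(w)\rangle,&T_1(w,v)&=(\varepsilon D\tilde F(w)^{\mathsf T}v,\ \varepsilon\tilde F(w)),\\
g_2&=\tfrac12\|w\|^2+\tfrac12(1+\varepsilon^{-1})\|v\|^2,&T_2(w,v)&=(0,\ -v/\varepsilon),\\
g_3&=\tfrac12\|w+v\|^2,&T_3(w,v)&=(-v,\ -w).
\end{aligned}$$

Then $T_3T_2T_1(w,v)=(\tilde F(w),0)$. Fix $\varepsilon$ so small that Lemma IV.5(b) applies to $g_1$ and $\|T_1z\|_\infty\le1/4$ on $\mathcal W$. As $g_2$ and $g_3$ are sums of squares, on $\mathcal W$ we can write

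$$g_j(z)=\sum_i\psi_{ji}(\langle a_{ji},z\rangle),\qquad j=1,2,3,$$

with smooth convex $\psi_{ji}$ and compactly supported $\psi_{ji}''$.

**A single convex function.** We add three scalar variables. The variable $c$ visits $(c_1,c_2,c_3)=(4\rho,\rho,-\rho)$ cyclically and selects $g_j$. The variable $h$ alternates between $A$ and $-A$. The variable $\sigma$ will later provide offsets. Put $m=(\sigma,h,c,z)$. For positive rational parameters to be chosen below, define

$$\begin{aligned}
f_*(m)={}&\frac\gamma2\|m\|^2+\varphi_0(h)+\varphi_+\big(c+\kappa(h-A)\big)+\varphi_-\big(-c+\kappa(h-A)\big)\\
&+\frac1{|\Gamma|}\sum_{g\in\Gamma}\sum_{j,i}\psi_{ji}\big(\langle a_{ji},gz\rangle+\tau(c-c_j)+\kappa(h-A)\big)\\
&+\zeta\big[\chi(w_0-h+A)+2\chi(-w_0/2-h+A)\big].
\end{aligned}\tag{2}$$

All profiles are smooth and convex, and they are chosen as follows.

- $\varphi_\pm$ vanish on $(-\infty,0]$ and have bounded derivatives. For $|s-\rho|\le2$ we have $\varphi_+'(s)=s+\rho$ and $\varphi_-'(s)=s+4\rho$. For $|s-4\rho|\le2$ we have $\varphi_+'(s)=s-\rho$.
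- $\chi'=0$ on $(-\infty,1.2]$ and $\chi'=1$ on $[1.7,\infty)$.
- $\varphi_0'(h)$ equals $0$ for $|h|\le A-\zeta/2$, equals $(1-\gamma)h+A$ for $h\ge A-\zeta/4$, and equals $(1-\gamma)h-A+3\zeta$ for $h\le-A+\zeta/4$.

For $\rho,A\ge5$ and $\gamma,\zeta\le1/10$, the prescribed derivatives are non-decreasing, so such profiles exist. We call the last line of (2) the *trigger*. Set

$$H_\pm=\{h:|h\mp A|\le\zeta/2\},\qquad H_0=\{h:|h|<A-\zeta/2\},$$

$$\mathcal D=\{m:|\sigma|\le1,\ |h|\le A+1,\ \|(c,z)\|\le D\},\qquad\mathcal D_0=\mathcal D\cap\{|h|\le A/2\}.$$

**Lemma IV.6.** *Given $\delta_1>0$, one can choose the parameters and $\delta_2>0$ such that $10\delta_2\le\gamma\le\alpha$, $\gamma A\ge10$, and $\nabla^2f_*=\gamma\,\mathrm{Id}$ on $\mathcal D_0$. Moreover, every map $m\mapsto m^+$ that is $\delta_2$-close to $\mathrm{id}-\nabla f_*$ in $C^1(\mathcal D)$ has the following properties on $\mathcal D$.*

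*(a) If $h\in H_+$ and $|c-c_j|\le1$, then on $\mathcal W$ the map $z\mapsto z^+$ is $\delta_1$-close to $T_j$ in $C^1$, and $|c^+-c_{j+1}|\le1/2$.*

*(b) If $h\in H_-$ and $|c-c_j|\le1$, then on $\mathcal W$ the map $z\mapsto z^+$ is $\delta_1$-close to the identity in $C^1$, and $|c^+-c|\le1/2$.*

*(c) For $z\in\mathcal W$:*

- *$h\in H_\pm$ implies $h^+\in H_\mp\cup H_0$;*
- *$h\in H_+$ and $w_0\ge1.8$ imply $h^+\in H_0$;*
- *$|h-A|\le\zeta/4$ and $w_0\le1$ imply $|h^++A|\le\zeta/4$;*
- *$|h+A|\le\zeta/4$ implies $|h^+-A|\le\zeta/4$.*

*(d) Always $|\sigma^+|\le1$ and $\|(c^+,z^+)\|\le D$. If $h\in H_0$, then $|h^+|\le(1-\gamma)|h|+1$.*

*Proof.* We choose the parameters in the order $\zeta,\tau,\rho,\gamma,D,\kappa,A,\delta_2$.

Take $\zeta$ and $\tau$ small. In case (a), the terms $\psi_{ji}$ with the selected index $j$ have arguments shifted by at most $\tau+\kappa$. Their average is therefore $C^2$-close to $g_j$. The trigger has first and second derivatives of order $\zeta$. All the $\psi$-terms together contribute $O(\tau)$ to the $c$-derivative.

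Take $\rho$ so large that, in case (a), the $\psi$-terms with any other index are evaluated on one of their affine tails. Their dependence on $z$ then cancels in the average over $\Gamma$.

Take $\gamma\le\alpha$ so small that $\gamma\rho$ is small. The $(c,z)$-gradient of $f_*-\frac\gamma2\|m\|^2$ is bounded by a constant $C_1$ independent of $\gamma,\kappa,A$. Choose $D\ge(C_1+1)/\gamma$ so large that the ball of radius $D$ contains $[-5\rho,5\rho]\times\mathcal W$.

Take $\kappa$ small, so that in particular the terms containing $\kappa$ contribute at most $\zeta/16$ to the $h$-derivative.

Finally, take $A\ge10/\gamma$ so large that, on $\mathcal D\cap\{h\le A/2\}$, both $\varphi_\pm$-terms vanish, all $\psi$-terms lie on their left affine tails, and both $\chi$-terms have slope one. On this set, $f_*$ equals $\frac\gamma2\|m\|^2+\varphi_0(h)$ plus an affine function of $(h,c)$. This proves the claim about the Hessian.

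For sufficiently small $\delta_2$, the same description gives (b). The preceding estimates and the prescribed slopes of $\varphi_\pm$ give (a). The bounds on $\sigma$ and $(c,z)$ in (d) follow from $\delta_2\le\gamma$ and the choice of $D$. Furthermore,

$$h^+=(1-\gamma)h-\varphi_0'(h)+\zeta b+e,\qquad|e|\le\zeta/8,$$

where $b=\chi'(w_0-h+A)+2\chi'(-w_0/2-h+A)\in[0,3]$. This gives the last claim of (d).

For (c), let first $h\in H_+$. Then $(1-\gamma)h-\varphi_0'(h)$ lies in $[-A-\zeta/4,A-9]$, and it equals $-A$ if $h\ge A-\zeta/4$. Also $b=0$ if $w_0\le1$, and $b=1$ if $w_0\ge1.8$. In the latter case $h^+\ge-A+5\zeta/8$.

If $h\in H_-$, then $b=3$. The number $(1-\gamma)h-\varphi_0'(h)+3\zeta$ lies in $[-A+9,A+\zeta/4]$, and it equals $A$ if $h\le-A+\zeta/4$. All four claims follow. ∎

The value of $\delta_1$ depends only on $\tilde F$ and $\varepsilon$. It is specified in the proof of Lemma IV.8.

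#### 5) Construction of the Data Set

We now add the registers $x=(x_1,\dots,x_R)$, with $x_r\in\mathbb R^{d_r}$. For $1\le r\le R$, the *eraser* of $x_{r+1}$ is the switch $w_{2r+1}$. We denote the eraser of $x_r$ by $w_{j(r)}$. Put

$$\Phi(x)=\sum_{r=1}^R\langle x_{r+1},Q_r(x_r)\rangle,\qquad\Psi(x_1)=x_{1,\rm out}^3-x_{1,\rm ref}^3.$$

**Lemma IV.7.** *There are an integer $B$, a radius $r_0>0$, and a logistic sum $f$ in $\theta=(\omega,h,c,z,x)$ such that, with $\sigma=\omega-B\log2$, the following holds on $\mathcal D\times\{\|x\|\le r_0\}$.*

*(a) The map $\nabla_mf(\cdot,x)$ is $\delta_2$-close to $\nabla f_*$ in $C^1$, and $\|\nabla^2_{mx}f\|\le\delta_2$.*

*(b) For $i\ge1$, $z_i=0$ implies $\nabla_{z_i}f=0$. If $z_0=0$, then $-\nabla_{z_0}f=(q,0)$, where*

$$q=\tilde\beta(\sigma)\Psi(x_1)+O(\|x_1\|^5).$$

*(c) The registers are updated by*

$$x_r-\nabla_{x_r}f=\lambda_r(m)x_r+\beta(\sigma)Q_{r-1}(x_{r-1})+O(\|x_r\|\|x\|+\|x\|^3).\tag{3}$$

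*The scalar $\lambda_r$ lies in $[\frac12,e^{-0.95\alpha}]$. It is at least $e^{-1.1\alpha}$ if $|w_{j(r)}|\le0.6$, and at most $0.8$ if $|w_{j(r)}|\ge0.9$.*

*The functions $\beta,\tilde\beta$ are positive, and each varies by a factor of at most $1.1$. All statements hold uniformly for the multiples of $f$ by factors sufficiently close to $1$.*

*Proof.* We first allow offsets in $\mathbb Q\log2$ inside $\ell$, and remove them at the end.

Every term of (2) is a sum of convex ridges. Set aside $\gamma\sigma^2/2$ and the trigger. Approximate the other terms by Lemma IV.5(a), using rational directions, and average over $\Gamma$. By symmetry, the $z_i$-gradient of the result vanishes at $z_i=0$. In the trigger, use the same approximation of $\chi(\cdot+A)$ in both places. Its $w_0$-derivative then vanishes exactly at $w_0=0$.

Let $\nu$ and $\nu'$ be the measures of Lemma IV.5(c) for $\Phi$ and $\Psi$. By Lemma IV.5(a), choose a sum $\psi$ of logistic terms with $|\psi''-S/4|\le\alpha/100$ on $[-D,D]$. For a large integer $K$, add

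$$\begin{aligned}
f_1&=\frac{9\alpha}{2K^2}\int\ell(\log2+K\langle b,x\rangle)\,d\nu(b),\\
f_2&=\frac{\alpha}{100K^2}\sum_\pm\int\ell\big(\log2\pm(w_0+K\langle b,x_1\rangle)\big)\,d\nu'(b),\\
f_3&=\frac1{4K^2}\sum_{r=1}^R\sum_{a=1}^{d_r}\sum_{\pm,\pm}\psi(\pm w_{j(r)}\pm Kx_{r,a}).
\end{aligned}$$

Since $\ell'$ and $\ell''$ are bounded, the first and second $m$-derivatives of these terms are $O(K^{-2})$, and their mixed second derivatives are $O(K^{-1})$. Fix $K$ large enough for (a).

At $\log2$ we have $\ell''=2/9$ and $\ell'''=\ell''''=-2/27$. We expand in $x$ and use the moment identities.

- The gradient of $f_1$ is $\alpha x-\beta\nabla\Phi(x)+O(\|x\|^3)$ with $\beta>0$. Here $\nabla_{x_r}\Phi=Q_{r-1}(x_{r-1})+O(\|x_r\|\|x\|)$.
- The $x_1$-gradient of $f_2$ is a scalar in $[0,\alpha/200]$ times $x_1$, plus $O(\|x_1\|^2)$. At $w_0=0$, its $w_0$-derivative is odd in $x_1$ and has no linear term. It equals $-\tilde\beta\Psi(x_1)+O(\|x_1\|^5)$ with $\tilde\beta>0$.
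- The function $f_3$ is even in every switch. Its $x_r$-gradient is $\frac12(\psi''(w_{j(r)})+\psi''(-w_{j(r)}))x_r+O(\|x_r\|^3)$.

This proves (b) and (3), with $|\lambda_r-(1-\alpha-S(w_{j(r)})/4)|\le\alpha/50$. The bounds on $\lambda_r$ follow, with strict inequalities.

To remove the offsets, replace each offset $b\log2$ by $b\omega/B=b(\log2+\sigma/B)$. Replace $\gamma\sigma^2/2$ by

$$\tfrac32\gamma B^2\big[\ell(\omega/B)+2\ell(-\omega/B)\big].$$

This function has derivative zero at $\sigma=0$. Its second derivative tends to $\gamma$ uniformly on $|\sigma|\le1$ as $B\to\infty$. The result is a logistic sum. The cancellations above hold for each value of $\sigma$, because equal offsets remain equal. The strict inequalities persist for large $B$, and also under multiplication by a factor close to $1$. ∎

#### 6) Analysis of the Iterates

From now on, $f$ denotes any of the multiples in Lemma IV.7. They correspond to the step sizes in an open interval $I$ around $\eta_0$.

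We number the steps starting from $t_1=6k_1$, where $k_1$ is a large integer. The constants $C$ below do not depend on $n$, $k_1$, or $\eta$. Terms $o(1)$ tend to zero as $k_1\to\infty$, uniformly in time, in $n$ and $\eta$, and in the initial point. A register is *loaded* at step $t$ if all its coordinates are at least $e^{-1.2\alpha t}$. We require at step $t_1$ that

$$\begin{gathered}
|\sigma|\le1,\qquad|h-A|\le\zeta/4,\qquad|c-c_1|\le1,\qquad\|z_0\|\le\tfrac12,\\
1\le w_1\le2,\qquad0<w_j\le e^{-0.9k_1}\ \ (j\ge2),\qquad|v_j|\le w_j\ \ (j\ge1),\\
\|x\|\le e^{-0.9\alpha t_1},\qquad x_1\text{ is loaded},\qquad x_1\approx\bar X_n.
\end{gathered}\tag{4}$$

By (3), the next register vector has norm at most $e^{-0.95\alpha}\|x\|+C\|x\|^2$. For large $k_1$, and as long as $m\in\mathcal D$, it follows that

$$\|x^t\|\le e^{-0.9\alpha t}\le r_0.\tag{5}$$

We first study the *clamped run*. It performs gradient steps, but after each step it moves $h$ to the nearest point of $H_-$ and $H_+$ alternately. By Lemma IV.6(c), it agrees with the true run until the true run has $h\in H_0$. The six steps starting at time $6k$ form *sweep* $k$, and we write $z[k]=z^{6k}$.

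**Lemma IV.8.** *The clamped run stays in $\mathcal D$ and satisfies $z^t\in\mathcal W$. Moreover:*

*(a) $\|w^{6k+i}\|_\infty\le1/2$ for $1\le i\le4$, and $\|w^{6k+5}-w[k+1]\|_\infty\le0.1$.*

*(b) There are $2\times2$ matrices with $\|M_{i,k}-\operatorname{diag}(\mu_i(w[k]),0)\|\le\delta$ such that*

$$z_i[k+1]=M_{i,k}z_i[k]\quad(i\ge1),\qquad z_0[k+1]=M_{0,k}z_0[k]+\sum_{j=0}^5q^{6k+j}b_{k,j}.$$

*Here $q^t$ is the value of $q$ at step $t$. The vectors $b_{k,0},\dots,b_{k,5}$ are within $\delta$ of $(0,0),(0,0),(0,-1),(0,-1),(1,0),(1,0)$, respectively.*

*Proof.* By Lemma IV.6(a),(b),(d) and induction, the six steps act on $z$ as $\delta_1$-perturbations of $T_1,\mathrm{id},T_2,\mathrm{id},T_3,\mathrm{id}$. The unperturbed steps produce $T_1z$, $(0,-\tilde F(w))$, and $(\tilde F(w),0)$, each twice. These points lie in a compact subset of the interior of $\mathcal W$. For small $\delta_1$, this proves the first assertion and (a).

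For (b), integrate the derivative of one step along the segment from $z_i=0$ to the actual value of $z_i$, keeping the other variables fixed. By Lemma IV.7(b), $z_i^{t+1}=N_{i,t}z_i^t$ for the averaged derivative $N_{i,t}$, with the additional term $(q^t,0)$ if $i=0$. The second, fourth, and sixth of these matrices are $\delta_1$-close to the identity. The others are $\delta_1$-close to

$$\begin{pmatrix}*&*\\ \varepsilon\tilde\mu_i&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&-1/\varepsilon\end{pmatrix},\qquad\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$

The starred entries are bounded, and $\tilde\mu_i=\tilde F_i(w)/w_i$ is within $\delta/2$ of $\mu_i$. The composition of these three maps is $\operatorname{diag}(\tilde\mu_i,0)$. Transporting $(1,0)$ from the end of each step to the end of the sweep gives the six listed vectors. We fix $\delta_1$ so small that the perturbed products are within $\delta/2$ of the unperturbed ones. ∎

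Let $\mathcal C_p=\{(a,b):a>0,\ |b|\le pa\}$. Each $M_{i,k}$ maps $\mathcal C_5$ into $\mathcal C_2$. On $\mathcal C_5$, it multiplies the first coordinate by a number within $6\delta$ of $\mu_i$. Hence the switches stay positive, and

$$\begin{aligned}
w_j[k+1]&\le1.005\,w_j[k]&&\text{always},\\
w_j[k+1]&\ge\min(1.003\,w_j[k],\,1.8)&&\text{if }\iota_j=1,\\
w_j[k+1]&\le w_j[k]/3&&\text{if }\iota_j=\tfrac14.
\end{aligned}\tag{6}$$

Switch $j$ is *on* in sweep $k$ if $w_j[k]\ge1$. It is *off* if $w_j[k],w_j[k+1]\le1/2$. By Lemma IV.8(a), a switch that is off has absolute value at most $0.6$ throughout the sweep.

**Lemma IV.9.** *The sweeps split into finite phases $[k_i,k_{i+1})$ with $k_{i+1}\ge100k_i$, labelled cyclically by $1,\dots,J$. Switch $j$ is on in each phase labelled $j$, except possibly in its last $252$ sweeps. It is off in every sweep at distance more than $252$ from these phases.*

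*Proof.* Let $j$ be the label of phase $i$. We maintain the invariant

$$w_j[k_i]\ge1,\qquad w_l[k_i]\le e^{-0.9k_i}\quad\text{for all switches }l\notin\{j-1,j\},$$

which holds initially by (4). Let $k'$ be the first sweep after $k_i$ with $w_{j+1}>1/2$.

Before $k'$, induction with (6) shows that $\iota_j=1$ and $w_j\ge1$, while every switch outside $\{j,j+1\}$ shrinks by a factor of at least $3$ per sweep. From sweep $k_i+2$ onwards, all those switches are below $1/2$, so $\iota_{j+1}=1$. Thus $k'$ is finite. The first inequality in (6) gives

$$k'-k_i\ge\frac{0.9k_i-\log2}{0.005}\ge100k_i.$$

In sweeps $k',\dots,k'+250$, the switches outside $\{j,j+1\}$ are therefore at most

$$2\cdot3^{-0.99k'}\cdot1.005^{250}\le e^{-0.9(k'+250)}.$$

So $\iota_{j+1}=1$ persists. Since $1.003^{250}>2$, switch $j+1$ reaches $1$ within this window. Let $k_{i+1}$ be the first sweep at which it does. The invariant is restored, and the bounds just obtained give the remaining claims. ∎

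A *round* consists of $J$ consecutive phases labelled $1,\dots,J$. Rounds are numbered $l=0,1,\dots$

**Lemma IV.10.** *There is a sequence $(X^i)$ satisfying the hypothesis of Lemma IV.4 with the following property. Throughout phases $1,2,3$ of round $l$, the register $x_1$ is loaded and equals a positive multiple of $X^{lR}$, up to coordinatewise factors $1+o(1)$.*

*Proof.* **Part 1: Storage.** Suppose that $x_r$ is loaded and its eraser is off. By (3) and (5), one step multiplies each of its coordinates by

$$\lambda_r\big(1+O(e^{-0.6\alpha t})\big),\qquad\lambda_r\ge e^{-1.1\alpha}.$$

The register therefore remains loaded. The factor $\lambda_r$ is common to all coordinates, and the errors sum to $o(1)$. Hence the direction of $x_r$ is preserved up to factors $1+o(1)$ for as long as its eraser stays off.

**Part 2: Writing.** Let phases $2r+1$ and $2r+2$ of a round occupy the steps $[t_a,t_b)$ and $[t_b,t_c)$. Suppose that $x_r$ is loaded at $t_a$, with value $X$. We show that $y=x_{r+1}$ is loaded at $t_c$ and is proportional to $Q_r(X)$ up to factors $1+o(1)$.

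By Lemma IV.9, the eraser of $x_r$ is off in both phases, so Part 1 applies to $x_r$. Equation (3) reads

$$y^{t+1}=\lambda^ty^t+\beta^tQ_r(x_r^t)+u^t,\qquad\|u^t\|\le C\big(\|y^t\|e^{-0.9\alpha t}+e^{-2.7\alpha t}\big),\tag{7}$$

where superscripts denote time. Put $\Pi(s,t)=\prod_{s\le i<t}\lambda^i$. The eraser of $y$ is on in the first phase and off in the second, with a bounded number of exceptions. Since $0.8\le e^{-60\alpha}$,

$$\begin{aligned}
\Pi(s,t)&\le Ce^{-10\alpha(t-s)}&&(t_a\le s\le t\le t_b),\\
C^{-1}e^{-1.1\alpha(t-s)}\le\Pi(s,t)&\le e^{-0.95\alpha(t-s)}&&(t_b\le s\le t\le t_c).
\end{aligned}\tag{8}$$

Unroll (7) from $t_a$ and write $y=y_{\rm main}+y_{\rm err}$. The first part collects the terms $\beta^tQ_r(x_r^t)$. The second collects the initial value and the terms $u^t$.

By Part 1 and the non-negativity of the coefficients, each $Q_r(x_r^t)$ is a positive multiple of $Q_r(X)$ up to factors $1+o(1)$. The same is therefore true of $y_{\rm main}$. Each coordinate of $Q_r(x_r^t)$ is at least $e^{-2.4\alpha t}$. Thus every coordinate of $y_{\rm main}^{t_c}$ is at least

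$$C^{-1}\Pi(t_b,t_c)\,e^{-2.4\alpha t_b}.\tag{9}$$

It remains to bound the error. The two forcing terms in (7) are $O(e^{-1.8\alpha t})$. On $[t_b/2,t_b]$, the bound (8) and $t_b\ge100t_a$ therefore give

$$\|y^t\|\le C\big(e^{-10\alpha(t-t_a)}+e^{-1.8\alpha t}\big)\le Ce^{-1.8\alpha t},\qquad\|u^t\|\le Ce^{-2.7\alpha t}.$$

Contributions from before $t_b/2$ have total size at most $Ce^{-5\alpha t_b}$ at time $t_b$. Hence $\|y_{\rm err}^{t_b}\|\le Ce^{-2.7\alpha t_b}$.

On $[t_b,t_c]$, the upper bound in (8) yields

$$\|y^t\|\le Ce^{-1.8\alpha t_b-0.9\alpha(t-t_b)},\qquad\|u^t\|\le Ce^{-2.7\alpha t_b-1.8\alpha(t-t_b)}.$$

Using the lower bound in (8), we conclude that

$$\frac{\|y_{\rm err}^{t_c}\|}{\Pi(t_b,t_c)}\le\|y_{\rm err}^{t_b}\|+\sum_{t=t_b}^{t_c-1}\frac{\|u^t\|}{\Pi(t_b,t+1)}\le Ce^{-2.7\alpha t_b}.$$

So the error is $o(1)$ relative to (9). Finally, (9) is at least $C^{-1}e^{-1.1\alpha t_c-1.3\alpha t_b}$. Since $t_c\ge100t_b$, the register $y$ is loaded at $t_c$.

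**Part 3: Induction.** Let $X^0$ be the initial value of $x_1$, and let $X^i$ be the value produced by the $i$-th application of Part 2. Each register $x_2,\dots,x_R$ becomes a source immediately after it has been written. The register $x_1$ is written at the end of a round. Its eraser has label $2R+1\ge7$ and is off in phases $1,\dots,4$, so Part 1 preserves it there. For large $k_1$, we obtain $X^i\approx Q_i(X^{i-1})$ for all $i$, together with the stated property. ∎

**Lemma IV.11.** *If $n\notin\mathcal H$, then $w_0[k]\le1$ for all $k$ in the clamped run. If $n\in\mathcal H$, then $w_0[k]\ge1.8$ for some $k$.*

*Proof.* Let phases $1,2,3,4$ of round $l$ start at sweeps $k_a,k_b,k_c,k_d$. Put $\varsigma=1$ if the machine halts within $l$ steps, and $\varsigma=-1$ otherwise. By Lemmas IV.4, IV.7(b), and IV.10, during phases $1,2,3$ we have

$$\varsigma q^t\ge C^{-1}e^{-3.6\alpha t},$$

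since the remainder in $q^t$ is $O(e^{-4.5\alpha t})$. Within one sweep, the values $|q^t|$ differ by a factor of at most $1.1e^{20\alpha}(1+o(1))<1.5$. Consequently the forcing term in Lemma IV.8(b) lies in $\varsigma\mathcal C_2$. Its first coordinate has absolute value at least $e^{-0.025k}$.

We always have $\|M_{0,k}\|\le2$, and $\|M_{0,k}\|\le1/3$ when switch $2$ is off. The contribution of $z_0[k_a]$ to $z_0[k_b]$ is thus at most $C3^{-0.99k_b}$. The contributions of the forcing terms all lie in $\varsigma\mathcal C_2$. It follows that

$$z_0[k_b]\in\varsigma\mathcal C_5,\qquad\varsigma w_0[k_b]\ge e^{-0.03k_b},$$

and $z_0[k]$ stays in this cone until sweep $k_d$.

If $\varsigma=1$, the second inequality of (6) also holds for $w_0$, because the forcing is positive. Switch $2$ is on, and hence $\iota_0=1$, for at least $98k_b$ sweeps starting at $k_b$. Since $1.003^{98}>e^{0.29}$, the readout reaches $1.8$.

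If $n\notin\mathcal H$, then $w_0[k]<0$ on $[k_b,k_d]$ in every round. The forcing is always $o(1)$ by (5), so contraction during phase $3$ gives $\|z_0[k_d]\|=o(1)$. This remains true until the next phase $2$, since only boundedly many intervening sweeps fail to contract. In the very first phase, $\|z_0\|$ starts at most $1/2$ and contracts to $o(1)$ before the last $252$ sweeps. Thus $w_0[k]\le1$ at all times. ∎

We can now complete the proof.

*Proof of Theorem IV.1.* Consider the compact convex set

$$\mathcal K=\mathcal D_0\times\{\|x\|\le r_0\}.$$

After decreasing $r_0$, it is invariant by Lemma IV.6(d) and (3). On $\mathcal K$, the $m$-block of $\nabla^2f$ is within $\delta_2$ of $\gamma\,\mathrm{Id}$, and the mixed block has norm at most $\delta_2$. At $x=0$, the $x$-block is diagonal with entries $1-\lambda_r\in[0.9\alpha,1/2]$. For small $r_0$ we therefore have

$$\tfrac\gamma2\,\mathrm{Id}\preceq\nabla^2f\preceq\mathrm{Id}\quad\text{on }\mathcal K.$$

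Thus gradient descent is a contraction on $\mathcal K$. Its fixed point $\theta^*$ is the unique minimizer of the convex function $f$. The subset $\{z=0,\ x=0\}$ of $\mathcal K$ is closed and invariant, so it contains $\theta^*$. There we have $1-\lambda_r\le1.1\alpha$, which proves statement 1.

Now start from a point satisfying (4). If the true run ever has $h\in H_0$, then Lemma IV.6(d), the bound $\gamma A\ge10$, and (5) show that it stays in $\mathcal D\times\{\|x\|\le r_0\}$ and eventually enters $\mathcal K$. It then converges to $\theta^*$.

Let $n\in\mathcal H$. If the true run never had $h\in H_0$, it would equal the clamped run. By Lemma IV.11, some sweep would start with $w_0\ge1.8$ and $h\in H_+$. Lemma IV.6(c) would then give $h\in H_0$ at the next step, a contradiction. This proves statement 2.

Let $n\notin\mathcal H$. By Lemmas IV.8(a) and IV.11, the clamped run has $w_0\le1$ whenever $h\in H_+$. By Lemma IV.6(c) and induction, $h$ stays within $\zeta/4$ of $A$ and $-A$ alternately, and clamping never changes it. The true run therefore remains in

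$$(\mathcal D\cap\{|h|\ge A-1\})\times\{\|x\|\le r_0\}.$$

This compact set does not contain $\theta^*$ and does not depend on $n$ or $\eta$. Hence $L\ge L(\theta^*)+\Delta$ on it for some rational $\Delta>0$, which is statement 3.

Finally, all estimates hold once $k_1$ exceeds a fixed integer independent of $n$. For sufficiently large $k_1$, the conditions (4) can be satisfied strictly, with $x_1$ close to $e^{-\alpha t_1}\bar X_n$. They are explicit inequalities with computable constants, and their strict validity on a closed rational box can be verified in finite time. A search over $k_1$ and rational boxes with non-empty interior therefore yields $\mathcal B_n$. ∎

### B. Proof of the Corollaries

By statement 1 of Theorem IV.1, there is a rational open ball that contains $\theta^*$ and from which every run converges. A run converges if and only if it enters this ball. Every iterate is a computable function of $\theta^0$. Hence the set $\mathcal O$ of convergent initializations is the union of a recursively enumerable family of rational open boxes.

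*Proof of Corollary IV.2.* The preceding observation gives recursive enumerability. The centre of $\mathcal B_n$ belongs to $\mathcal O$ exactly when $n\in\mathcal H$, so the set is not recursive. From this centre, $\liminf_tL(\theta^t)$ equals $L(\theta^*)$ if $n\in\mathcal H$ and is at least $L(\theta^*)+\Delta$ otherwise. Comparing a $\Delta/3$-approximation with a fixed rational threshold would decide $\mathcal H$. ∎

*Proof of Corollary IV.3.* We follow [15, Lemma 1]. Let $\mathbb P$ be the standard Gaussian measure. Enumerating rational boxes in the open set $\mathcal O\setminus\mathcal B_n$ approximates its measure from below, uniformly in $n$. If $\mathbb P(\mathcal O)$ were computable, we could therefore approximate

$$\mathbb P(\mathcal O\cap\mathcal B_n)=\mathbb P(\mathcal O)-\mathbb P(\mathcal O\setminus\mathcal B_n)$$

from above. This number equals the positive computable number $\mathbb P(\mathcal B_n)$ if $n\in\mathcal H$, and zero otherwise. Waiting for an upper bound smaller than $\mathbb P(\mathcal B_n)$ would enumerate the complement of $\mathcal H$, contradicting Theorem II.3. ∎

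## V. Discussion

### A. Iteration Budgets

In practice, a run is abandoned if its loss has not become small after a fixed number of steps. In general, no such budget can be computed safely.

**Corollary V.1.** *In the setting of Corollary IV.2, there is no computable $N:\mathbb Q^d\to\mathbb N$ such that every convergent run from a rational point satisfies $L(\theta^t)\le L(\theta^*)+\Delta/2$ for some $t\le N(\theta^0)$.*

*Proof.* Otherwise, start from the centre of $\mathcal B_n$ and evaluate the losses up to step $N(\theta^0)$ to accuracy $\Delta/8$. By Theorem IV.1, comparing them with a fixed rational threshold decides whether $n\in\mathcal H$. ∎

### B. Summary and Outlook

We have shown that gradient descent for logistic regression can carry out arbitrary computations, and that its convergence is undecidable. Convexity, analyticity, exact rational data, and a unique, locally stable minimizer do not prevent this. The step sizes involved necessarily lie outside the classical range $\eta<2/\Lambda$. Beyond that range, a convergence theory must either restrict the data or settle for sufficient conditions.

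Several questions remain. We do not know the smallest dimension in which the problem is undecidable. Our theorem also does not determine whether one can decide, given a data set and a step size, convergence from $\theta^0=0$ or convergence from every starting point.
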